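# Managing Successive Disruptions in Vehicle Scheduling: A Logarithmic Lower Bound on the Number of Swaps near the Minimum Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**

A delay or an extra trip can often be recovered by swapping the tails of two vehicle routes. We ask how many swaps are needed when $K$ disruptions arrive one after another and, after each of them, at most $\sigma$ vehicles may be used beyond the current minimum fleet. The effort is measured by the number of new connections in the schedule, of which a swap creates at most three. For delays and extra trips at a single terminal whose minimum fleet never exceeds $N$, we show that the worst-case effort is
$$\Theta\left(K\log\Big(2+\frac{\min\{K,N\}}{\sigma+1}\Big)\right).$$
The lower bound holds for every planned schedule and every recovery method, even if the whole sequence is anticipated. The upper bound is attained by a greedy swapping rule that anticipates nothing. On every fixed network with metric deadheading times, and with cancellations also allowed, the worst case over all timetables is $\Theta(K\log(2+K/(\sigma+1)))$, with an upper-bound constant exponential in the number of locations. The upper bounds assume interchangeable vehicles and depots, treat all connections as revisable, and control the fleet size rather than the operating cost.

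**Keywords:** vehicle scheduling; disruption management; route swapping; lower bounds; amortized analysis

## 1. Introduction

A bus operator that faces a late arrival or a request for an additional trip can either call out another vehicle or rearrange the routes of those already scheduled. The first remedy ties up a bus and a driver. The second is attractive as long as the rearrangement is small.

Uçar et al. (2017) propose a robust planning approach built on a very small rearrangement. They select the planned routes so that each anticipated delay or extra trip can be recovered by one *swap*, in which two vehicles exchange the remaining parts of their routes. They also point out that a swap made for one disruption may destroy the swap prepared for another. They avoid this *double counting* by reserving separate routes for each disruption.

In this paper, we determine how far the guarantee of one swap per disruption can be extended to successive disruptions. A better planned schedule, or a better choice among the available swaps, might conceivably keep the schedule ready for the next disruption indefinitely. We show that this is impossible unless the reserve of spare vehicles is proportional to the fleet or to the number of disruptions. The obstacle is not a lack of information or computing power. It is already present with one depot, one terminal and full knowledge of the future.

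Throughout, the schedule must stay within $\sigma$ vehicles of the current minimum fleet, and this minimum is at most $N$. Our contributions are the following:

- ◇ We construct sequences of at most $K$ disruptions that force $\Omega(\log(\min\{K,N\}/(\sigma+1)))$ swaps per disruption whenever the ratio is at least 24. They may consist of delays only or of extra trips only (Theorem 4.1).
- ◇ We show that a greedy rule matches this bound for delays and extra trips at a single terminal, for all $K$, $N$ and $\sigma$ and every initial timetable (Theorem 5.1). For $K\ge N$ and $1/N\le\varepsilon\le 1/2$, a reserve of $\lfloor\varepsilon N\rfloor$ vehicles therefore corresponds to $\Theta(\log(1/\varepsilon))$ changes per disruption.
- ◇ We prove that, as a function of $K$ and $\sigma$, the lower bound remains tight on every fixed network with metric deadheading times, even if trips are also cancelled (Theorem 5.2).

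## 2. Related Literature

We first review disruption management and then the work on algorithms with limited recourse. Visentini et al. (2014) survey real-time recovery methods, such as the vehicle rescheduling algorithms of Li et al. (2007). Shebalov and Klabjan (2006) and Tekiner et al. (2009) build swapping opportunities into crew schedules, and Uçar et al. (2017) do so for vehicle schedules. These studies develop models and solution methods. We are not aware of an earlier superlinear lower bound on the number of swaps that a sequence of disruptions forces at a single terminal.

At a single terminal, trips are intervals and vehicles are machines. Gavruskin et al. (2016) maintain an optimal schedule whose idle intervals are nested. An update takes $O(d+\log|T|)$ time, where $d$ is the nesting depth and $|T|$ is the number of trips, and they show that this is tight for nested schedules. We start from a nested schedule but do not maintain one, since doing so can cost $\Omega(N)$ changes per extra trip, against $O(\log N)$ on average for our rule. Bosek et al. (2020) count the intervals that change machine. They obtain $O(\log|T|)$ amortized changes with twice the optimal number of machines, and prove polynomial lower bounds for optimal schedules. Those lower bounds do not apply to swaps, because one swap can move arbitrarily many trips to another vehicle.

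The closest predecessor of our upper bound is the work of Gupta et al. (2020) on online matching on a line; see also Megow and Nölke (2020). Gupta et al. cancel a backward arc against overlapping forward arcs and obtain an amortized recourse logarithmic in the total number of clients. Our covering step is of the same kind, and our potential is a sum of logarithms in the manner of Sleator and Tarjan (1985). The new features of our analysis are that the initial timetable is not charged, that the fleet size caps the logarithm, and that spare vehicles reduce it.

Our lower bound uses the bit-reversal permutation and its complement. Ellenberg et al. (2026) show that these two permutations of $2^p$ elements span a hypercube of dimension $p2^{p-1}$ in the Bruhat order. The facts in our Lemma 4.1 are implicit in their Section 2, and we include a direct proof. We turn these facts into a bound on arbitrary sequences of schedules with spare vehicles. Finally, our stock function is a form of the deficit function (Ceder and Stern 1981), and Section 5.3 uses a time-space network as in Kliewer et al. (2006).

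## 3. Vehicle Scheduling Problem with Successive Disruptions

There are $m$ locations with deadheading times $\delta_{ij}$. These are positive integers for $i\ne j$, vanish for $i=j$, and satisfy the triangle inequality. A timetable $T$ is a finite set of trips. Each trip $t$ has an origin, a destination, and integer start and end times $0\le s_t<e_t\le H$. None of our bounds depends on the horizon $H$.

Trip $t'$ with origin $j$ can follow trip $t$ with destination $i$ if $e_t+\delta_{ij}\le s_{t'}$. A *schedule* partitions $T$ into routes in which each trip can follow its predecessor. The minimum number of routes is denoted by $\nu(T)$.

We identify a schedule with its set of *connections*. These are the pairs $(t,t')$ of consecutive trips, together with $(o,t)$ and $(t,o)$ for the first and last trips of each route, where $o$ stands for the depot. A swap replaces connections $(t_1,t_2)$ and $(t_3,t_4)$ of two routes by $(t_1,t_4)$ and $(t_3,t_2)$. When it recovers an extra trip, that trip is placed inside one of the two new connections. Hence a swap creates at most three connections.

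A *disruption* is a delay, which increases one end time $e_t$, or an extra trip. Where stated, we also allow the cancellation of a trip. A sequence of $K$ disruptions gives timetables $T_0,T_1,\dots,T_K$.

**Definition 3.1** *For an integer $\sigma\ge0$, a $\sigma$-recovery is a sequence $S_0,\dots,S_K$, where $S_k$ is a schedule for $T_k$ with at most $\nu(T_k)+\sigma$ routes. Its number of changes is*
$$\sum_{k=1}^K|S_k\setminus S_{k-1}|.$$
*A recovery method is online if it chooses $S_k$ knowing only $T_0,\dots,T_k$.*

The planned schedule $S_0$ is chosen freely. The fleet limit applies at every step, since the remaining disruptions may never occur. Any connection may be revised, as is the case when disruptions are announced sufficiently early. We do not distinguish between depots and do not model operating costs. Restrictions arising from depots, costs or short notice would leave our lower bound valid, but our upper bounds do not account for them. All logarithms are to base two.

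**Single terminal.** When $m=1$, every trip is a round trip occupying the interval $[s_t,e_t)$. Let the *load* $\ell(x)$ be the number of these intervals that contain $x$. It is well known that $\nu(T)=\max_x\ell(x)$.

We pad each schedule with empty routes so that it has exactly $\nu(T)+\sigma$ vehicles. The *layover* of connection $(t,t')$ is $[e_t,s_{t'})$, where $e_o=-1$ and $s_o=H+1$. An empty route has layover $[-1,H+1)$. In every such schedule, the number of layovers containing $x\in[-1,H+1)$ equals the *stock*
$$f(x)=\nu(T)+\sigma-\ell(x)\ \ge\ \sigma. \tag{1}$$

## 4. Lower Bound on the Number of Changes

The idea is easiest to see for $\sigma=0$. Suppose that the stock is positive at $x$ and zero at $x-w$ and $x+w$. Then some layover contains $x$ and lies between these two points. If the stock at $x$ was zero at an earlier step, the corresponding connection has been created since that step. We arrange for this to happen on many scales $w$ at once.

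Let $n=2^p$ with $p\ge 1$. For $0\le i<n$, let $\rho(i)$ be obtained by reversing the $p$ binary digits of $i$. The disruptions come in rounds $i=0,\dots,n-1$. Round $i$ adds $q$ units of load on each of the intervals
$$[0,\rho(i)+1)\qquad\text{and}\qquad[n-\rho(i),\,n+1). \tag{2}$$
These can be read as a morning trip and an evening trip of equal duration.

For example, let $p=2$, $q=1$ and $\sigma=0$. The first round adds $[0,1)$ and $[4,5)$, which must share a vehicle. The second adds $[0,3)$ and $[2,5)$. The arrivals at times 1 and 3 must now connect to the departures at times 2 and 4, respectively. After all four rounds, every arrival at times $1,\dots,4$ must connect to the departure at the same time.

After $\tau$ rounds, the load added at $x\in\{0,\dots,n\}$ is $q(\tau-h_\tau(x))$, where
$$h_\tau(x)=|\{i<\tau:\rho(i)<x\}|-|\{i<\tau:n-1-\rho(i)<x\}|. \tag{3}$$

**Lemma 4.1** *For $\tau,x\in\{0,\dots,n\}$, the following hold:*

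*(i) $h_\tau(x)\ge0$.*

*(ii) $h_\tau(x)=0$ if $n$ divides $\tau x$.*

*(iii) $h_\tau(x)\ge1$ if, for some $0\le\beta<p$, $\tau$ is an odd multiple of $2^\beta$ and $x$ is an odd multiple of $2^{p-\beta-1}$.*

Proof. See Appendix A. □

We overcome the spare vehicles by taking $q=4\sigma+1$. To obtain long sequences with a small fleet, we run several copies of the construction in disjoint time windows.

**Theorem 4.1** *Let $K,N\ge 1$ and $\sigma\ge0$ be integers such that*
$$p=\left\lfloor\log\frac{\min\{K,N\}}{12\sigma+3}\right\rfloor\ge1.$$
*There is a single-terminal instance with $K'$ disruptions, $K/2\le K'\le K$, and with $\nu(T_k)\le N$ for all $k$, on which every $\sigma$-recovery makes at least $pK'/8$ changes. The disruptions can be taken to be all extra trips, or all delays of distinct trips.*

Proof. See Appendix A. □

In particular, suppose that a method recovers all these instances with an average of at most $\gamma$ swaps per disruption. Then $p\le24\gamma$, and so
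$$12\sigma+3>2^{-24\gamma-1}\min\{K,N\}.$$
Thus any constant number of swaps per disruption requires, asymptotically, a reserve linear in $\min\{K,N\}$.

The fleet limit at the intermediate steps is essential in Theorem 4.1. A planner who knows all the delays and may use the final fleet from the start can simply plan for $T_K$. If cancellations also occur, however, a bound of $p/12$ changes per disruption holds with a fleet that is fixed throughout. We prove this at the end of Appendix A.

## 5. Proposed Recovery Methodology

In this section, we show that the lower bound cannot be improved by more than a constant factor. We first give a rule for updating a family of intervals. We then apply it to a single terminal and to a network.

### 5.1. The Covering Rule

Let $f$ be a nonnegative integer step function with bounded support. A *decomposition* of $f$ is a finite multiset of nonempty intervals $[a,b)$ whose indicator functions sum to $f$. To *uncross* two members $[a,b)$ and $[a',b')$ with $a<a'\le b<b'$ is to replace them by $[a,b')$ and $[a',b)$. Empty intervals are always discarded. A decomposition is *nested* if no uncrossing is possible.

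A *request* adds the indicator of an interval $I=[x,y)$ to $f$ or removes it from $f$. The *covering rule* serves it as follows:

1. For an addition, insert $I$ into the decomposition. We define the *size* of the request to be 1.
2. For a removal, cover $I$ with as few members as possible. Their number $c$ is the size of the request. Uncross them from left to right, so that $c-1$ uncrossings produce a member $U=[a,b)\supseteq I$. Replace $U$ by $[a,x)$ and $[y,b)$.

A smallest cover is found greedily, by repeatedly taking the member that contains the first uncovered point and reaches farthest.

**Lemma 5.1** *Start from a nested decomposition and serve $R$ requests by the covering rule, allowing arbitrary further uncrossings between requests. Suppose that $f\ge\sigma$ on each removed interval immediately after its removal, and that no point lies in more than $B\ge1$ removed intervals. Then the sizes of the requests sum to at most*
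$$R\left(11+16\log\Big(1+\frac{B}{\sigma+1}\Big)\right).$$

Proof. See Appendix B. □

### 5.2. Recovery at a Single Terminal

By (1), the layovers decompose the stock, and an uncrossing is a swap between two vehicles that are at the terminal together. We plan a schedule whose layovers are nested, as produced by last-in-first-out dispatching. Each delay or extra trip is then treated as a removal request.

**Theorem 5.1** *At a single terminal, the covering rule gives an online $\sigma$-recovery for every initial timetable and every sequence of $K$ delays and extra trips with $\nu(T_k)\le N$ for all $k$. Besides inserting the extra trips, it performs at most*
$$K\left(22+32\log\Big(1+\frac{\min\{K,N\}}{\sigma+1}\Big)\right) \tag{4}$$
*swaps, and its number of changes is at most twice (4). If cancellations also occur, the same bounds hold with $K$ in place of $\min\{K,N\}$.*

Proof. See Appendix C. □

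**Corollary 5.1** *Let $K,N\ge1$ and $\sigma\ge0$. Over single-terminal instances with at most $K$ delays and extra trips and minimum fleet at most $N$, the best achievable worst-case number of changes is*
$$\Theta\left(K\log\Big(2+\frac{\min\{K,N\}}{\sigma+1}\Big)\right),$$
*both for online methods and for methods that know the whole sequence.*

Proof. The upper bound is Theorem 5.1. Define $p$ as in Theorem 4.1. If $p\ge1$, the logarithm above is at most $p+5$, and Theorem 4.1 gives the lower bound. Otherwise, the logarithm is less than 5, and $K$ pairwise disjoint extra trips force at least $K$ changes. □

It is important that the rule does not restore nestedness. Take $\sigma=0$ and $K$ even, and add the trips $[0,j)$ and $[K+j,2K)$ for $j=1,\dots,K/2$ to an empty timetable. After $j$ pairs, the nested schedule connects the $i$th morning trip to the $(j+1-i)$th evening trip. All $j$ of these connections are new, so maintaining nestedness takes at least $K^2/8$ changes.

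### 5.3. Recovery on a Network with Deadheading

With several locations, the stock at each location depends on the deadheads. We choose the deadheads so that each disruption generates a bounded number of requests.

The time-space network has a depot node $o$ and nodes $(i,x)$ for $1\le i\le m$ and $x\in\{-1,\dots,H+1\}$. The nodes with first coordinate $i$ form *timeline* $i$. There are three kinds of arcs, all uncapacitated:

- waiting arcs $(i,x)\to(i,x+1)$;
- deadhead arcs $(i,x)\to(j,x+\delta_{ij})$ for $j\ne i$;
- depot arcs $o\to(i,-1)$ and $(i,H+1)\to o$.

A *flow for $T$* is a nonnegative integer flow that becomes a circulation when each trip is added as a unit arc from its departure node to its arrival node. Every directed cycle passes through $o$, so this circulation splits into vehicle itineraries. By the triangle inequality, these give a schedule. Conversely, every schedule gives a flow. The minimum outflow of $o$ is therefore $\nu(T)$.

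We give the arcs cost vectors with coordinates $0,\dots,m$, compared lexicographically. An arc leaving $o$ costs $1$ in coordinate 0, and a waiting arc of timeline $i$ costs $-1$ in coordinate $i$. All other entries are zero. An optimal flow thus minimizes the fleet, then maximizes the waiting time at location 1, then that at location 2, and so on.

We use two standard facts (Ahuja et al. 1993, Chapter 9). A flow is optimal if and only if its residual network has no negative cycle. Sending one unit along a shortest residual path from an optimal flow gives an optimal flow for the new node balances. Both facts apply to lexicographic costs, since sufficiently separated scalar weights reproduce all comparisons among the finitely many simple paths and cycles.

A delay, an extra trip or a cancellation raises the supply of one node by one and lowers that of another by one. The network is strongly connected through $o$. We can therefore restore optimality along one simple shortest path $P$. A *stretch* is a maximal subpath of $P$ within one timeline, possibly a single node.

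**Lemma 5.2** *The path $P$ has at most $2^i$ stretches on timeline $i$.*

Proof. See Appendix D. □

We station $\lfloor\sigma/m\rfloor$ spare vehicles at each location and serve the stretches by the covering rule.

**Theorem 5.2** *On any network with $m$ locations, there is an online method that, for every initial timetable and every sequence of $K$ delays, extra trips and cancellations, gives a $\sigma$-recovery with*
$$O\left(2^mK\log\Big(2+\frac{mK}{\sigma+1}\Big)\right)$$
*changes. Hence, on every fixed network, the best achievable worst-case number of changes is $\Theta(K\log(2+K/(\sigma+1)))$.*

Proof. See Appendix D. □

This theorem counts new connections. It does not assert that each update splits into feasible two-route swaps.

Some dependence on $m$ is necessary, by the familiar alternating-path example from dynamic matching. Let $m$ be even and $\sigma=0$. Set $\delta_{ij}=1$ if $|i-j|=1$ and $\delta_{ij}=2$ if $|i-j|>1$. Place a round trip at each location $i$, during $[0,1)$ for odd $i$ and during $[2,3)$ for even $i$. Reveal these trips from the middle outwards, alternating between the two sides. After $2j$ trips, the only optimal schedule is the perfect matching of a path, and it shares no edge with the matching after $2j-2$ trips. So $m$ extra trips force at least $m^2/8$ changes.

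## 6. Conclusions

We have determined, up to constant factors, the trade-off between spare vehicles and schedule changes under successive delays and extra trips at a single terminal. Near the minimum fleet, no planning method can guarantee a constant number of swaps per disruption. A logarithmic number is needed in the worst case, and a greedy rule attains it without forecasts. The same dependence on the number of disruptions and on the reserve holds on every fixed network.

Our results are worst-case statements, and we have not optimized the constants. Three questions remain open. The dependence on $m$ in Theorem 5.2 may be far from the truth. We do not know whether the fleet size still caps the logarithm when deadheading or cancellations are allowed. Nor do we know the exact bound for unanticipated delays when the final fleet is available from the start.

## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

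Bosek, B., Disser, Y., Feldmann, A. E., Pawlewicz, J., and Zych-Pawlewicz, A. (2020). Recoloring interval graphs with limited recourse budget. In *Proceedings of SWAT 2020*, 17:1–17:23.

Ceder, A. and Stern, H. I. (1981). Deficit function bus scheduling with deadheading trip insertions for fleet size reduction. *Transportation Science*, 15(4):338–363.

Ellenberg, J., Libedinsky, N., Plaza, D., Simental, J., and Williamson, G. (2026). Bruhat intervals that are large hypercubes. arXiv:2601.01235.

Gavruskin, A., Khoussainov, B., Kokho, M., and Liu, J. (2016). Dynamic algorithms for multimachine interval scheduling through analysis of idle intervals. *Algorithmica*, 76(4):1160–1180.

Gupta, V., Krishnaswamy, R., and Sandeep, S. (2020). Permutation strikes back: The power of recourse in online metric matching. In *Proceedings of APPROX/RANDOM 2020*. arXiv:1911.12778.

Kliewer, N., Mellouli, T., and Suhl, L. (2006). A time–space network based exact optimization model for multi-depot bus scheduling. *European Journal of Operational Research*, 175(3):1616–1627.

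Li, J.-Q., Mirchandani, P. B., and Borenstein, D. (2007). The vehicle rescheduling problem: Model and algorithms. *Networks*, 50(3):211–229.

Megow, N. and Nölke, L. (2020). Online minimum cost matching on the line with recourse. arXiv:2001.03107.

Shebalov, S. and Klabjan, D. (2006). Robust airline crew pairing: Move-up crews. *Transportation Science*, 40:300–312.

Sleator, D. D. and Tarjan, R. E. (1985). Self-adjusting binary search trees. *Journal of the ACM*, 32(3):652–686.

Tekiner, H., Birbil, Ş. İ., and Bülbül, K. (2009). Robust crew pairing for managing extra flights. *Computers & Operations Research*, 36(6):2031–2048.

Uçar, E., Birbil, Ş. İ., and Muter, İ. (2017). Managing disruptions in the multi-depot vehicle scheduling problem. *Transportation Research Part B*, 105:249–269.

Visentini, M. S., Borenstein, D., Li, J.-Q., and Mirchandani, P. B. (2014). Review of real-time vehicle schedule recovery methods in transportation services. *Journal of Scheduling*, 17(6):541–567.

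## Appendix A. Proofs of Lemma 4.1 and Theorem 4.1

**Proof of Lemma 4.1.** For $\tau\in\{0,n\}$ we have $h_\tau\equiv0$. Otherwise, the binary expansion of $\tau$ partitions $\{0,\dots,\tau-1\}$ into blocks $\{j2^\beta,\dots,(j+1)2^\beta-1\}$ with $j$ even. There is one block for each position $\beta$ at which $\tau$ has digit 1.

Fix a block and let $d=2^{p-\beta}$. The map $\rho$ sends the block onto the residue class of some $r$ modulo $d$ in $\{0,\dots,n-1\}$. Here $r$ is the reversal of the $p-\beta$ digits of $j$, so $r<d/2$ because $j$ is even. The map $n-1-\rho$ sends the block onto the class of $d-1-r$. The block therefore contributes 1 to (3) if
$$r<(x\bmod d)\le d-1-r,$$
and 0 otherwise. This proves (i).

If $n$ divides $\tau x$, then $d$ divides $x$ for every block, which proves (ii). Under the assumption of (iii), the smallest block has $x\bmod d=d/2$ and contributes 1. □

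**Proof of Theorem 4.1.** Let $q=4\sigma+1$ and $n=2^p$, so that $3qn\le\min\{K,N\}$. Let $g=\lfloor K/(2qn)\rfloor\ge1$ and $K'=2qng$. Then $K/2\le K'\le K$.

*The instance.* Divide the horizon into $g$ consecutive windows of length $n+2$, each with local time running over $[-1,n+1)$. Round $i$ adds $q$ copies of both intervals (2) in every window, one disruption per copy, in any order.

In the version with extra trips, $T_0$ is empty and each interval is a new trip. In the version with delays, for each copy $[a,b)$ of an interval to be added, $T_0$ contains two trips $[-1,a)$ and $[a,n+1)$ in the same window. The interval is added by delaying the end of the first trip from $a$ to $b$.

The initial load is the constant $L=0$ in the first version and $L=2qn$ in the second. By Lemma 4.1(i) and $h_\tau(0)=0$, the minimum fleet after $\tau$ rounds is $L+q\tau$. Since loads only increase, the minimum fleet never exceeds $3qn\le N$. By (1), the stock after $\tau$ rounds is
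$$f(x)=\sigma+q\,h_\tau(x),\qquad x\in\{0,\dots,n\}, \tag{A.1}$$
in every window.

*Tests and witnesses.* Fix a $\sigma$-recovery, and let $S^\tau$ be its schedule after $\tau$ rounds. A *test* consists of a window, an exponent $0\le\beta<p$, an odd multiple $\tau<n$ of $2^\beta$, and an odd multiple $x<n$ of $w=2^{p-\beta-1}$, with $\tau,x>0$. For each window and each $\beta$, there are $2^{p-\beta-1}\cdot2^\beta=n/2$ tests. This gives $gpn/2$ tests in total. For each of them, Lemma 4.1 yields
$$h_\tau(x)\ge1,\qquad h_\tau(x-w)=h_\tau(x+w)=0,\qquad h_{\tau-2^\beta}(x)=0.$$

By (A.1), at least $\sigma+q$ layovers of $S^\tau$ contain $x$. Discard those that contain $x-w$ or $x+w$. There are at most $2\sigma$ of them, and they include the layovers of all empty routes.

Next, discard those whose connection belongs to $S^{\tau-2^\beta}$. The layover of a given connection can only shrink as disruptions occur, so these layovers also contained $x$ in $S^{\tau-2^\beta}$. By (A.1), there are at most $\sigma$ of them.

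At least $q-2\sigma\ge q/2$ connections remain. We call them the *witnesses* of the test. Each witness is created at some step after $S^{\tau-2^\beta}$ and no later than $S^\tau$, and we charge one such creation to the test.

*No change is charged twice.* The layover of a witness lies in $(x-w,x+w)$, so it starts at a local time in $\{1,\dots,n-1\}$. Start times of trips never change. An end time changes at most once, either from local time 0 or to local time $n+1$. Hence a connection has the same layover whenever it is a witness.

This layover determines the window. It also determines $x$, which is the unique integer in it divisible by the highest power of two, and $x$ determines $\beta$. Two tests with the same witness can therefore differ only in $\tau$. Their ranges of steps are then disjoint.

Consequently, the number of changes is at least $(q/2)(gpn/2)=pK'/8$. □

**A fixed fleet with cancellations.** Modify the version with extra trips by starting with $qn$ trips $[-1,n+1)$ in each window. At the beginning of every round, cancel $q$ of them in each window. The minimum fleet never exceeds $qn$, and it equals $qn$ initially and after each round. With a fixed fleet of $qn+\sigma$ vehicles, (A.1) still holds. The proof above uses the fleet limit only through (A.1), so it gives at least $qgpn/4$ changes for $3qng$ disruptions.

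## Appendix B. Proof of Lemma 5.1

We first describe nested decompositions. An uncrossing increases the sum of the squared lengths and introduces no new endpoint, so repeated uncrossing ends in a nested decomposition. In a nested decomposition, any two members are either separated by a gap or contained one in the other. The maximal members are therefore the components of $\{f\ge1\}$. Removing one copy of each and using induction, we see that the nested decomposition is unique. It consists of the components of the sets $\{f\ge j\}$ for $j\ge1$.

For a set $X$, let $\mu(X)$ be the number of endpoints of all $R$ requests that lie in $X$, counted with multiplicity. The total mass of $\mu$ is $2R$. This measure is used only in the analysis.

*Step 1: An invariant.* At all times between requests, every nonempty interval $W$ satisfies
$$\min_W f-\#\{\text{members containing }W\}\le\mu(W). \tag{B.1}$$

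Initially, the left-hand side is zero, by the description above. An uncrossing replaces two members by their union and intersection, so it cannot decrease the number of members containing $W$. It remains to examine the insertion of $I$ and the cutting of $I$ out of $U$.

If $W$ contains no endpoint of $I$, then $W$ lies inside $I$ or entirely on one side of it. In the first case, the minimum and the count change by the same amount. In the second case, neither changes.

If $W$ contains an endpoint of $I$, the left-hand side increases by at most one. Indeed, an insertion raises the minimum by at most one and does not lower the count. A cut does not raise the minimum and lowers the count by at most one. This proves (B.1).

*Step 2: Structure of a smallest cover.* Let $J_i=[a_i,b_i)$, $i=1,\dots,c$, be the cover of a removed interval $I=[x,y)$, ordered from left to right. No member of the cover is redundant. Hence, whenever the indices exist,
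$$a_i<a_{i+1}\le b_i<b_{i+1},\qquad b_i<a_{i+2},\qquad a_1\le x<a_2,\qquad b_{c-1}<y\le b_c.$$
The rule replaces $J_1,\dots,J_c$ by
$$O_0=[a_1,x),\qquad O_i=[a_{i+1},b_i)\quad(0<i<c),\qquad O_c=[y,b_c).$$
For each $i$, the intervals $O_{i-1}$ and $O_i$ are disjoint subsets of $J_i$.

Call $J_i$ *inner* if $1<i<c$. Inner members lie in $I$, and no point lies in more than two of them. Suppose that $J_i$ and $J_{i+1}$ are both inner. No member of the decomposition contains $W=J_i\cup J_{i+1}$, since the cover is smallest. Moreover, $f\ge\sigma+1$ on $W$ before the removal. By (B.1),
$$\mu(J_i)+\mu(J_{i+1})\ge\sigma+1.$$
So at least $(c-3)/2$ inner members have measure at least $(\sigma+1)/2$. At most $2\mu(I)/B$ inner members have measure greater than $B$. Let $G$ be the number of members of the cover with $(\sigma+1)/2\le\mu(J_i)\le B$. Then
$$c\le3+2G+\frac{4\mu(I)}{B}. \tag{B.2}$$
For an addition, we set $G=0$.

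*Step 3: A potential.* Define
$$\varphi(z)=\log\Big(1+\frac{\min\{z,B\}}{\sigma+1}\Big),\qquad \Lambda=\varphi(B),\qquad \Phi=\sum_J\varphi(\mu(J)),$$
where the sum runs over the current decomposition. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$.

An uncrossing preserves the sum of the two measures involved and does not decrease the larger one. By concavity, it does not increase $\Phi$. An addition increases $\Phi$ by at most $\Lambda$. For a removal, Step 2 and concavity give
$$\sum_{i=0}^c\varphi(\mu(O_i))\le\Lambda+\sum_{i=1}^c\frac{\varphi(\mu(O_{i-1}))+\varphi(\mu(O_i))}{2}\le\Lambda+\sum_{i=1}^c\varphi\Big(\frac{\mu(J_i)}2\Big).$$
We always have $\varphi(z)\ge\varphi(z/2)$. For $(\sigma+1)/2\le z\le B$, we have $\varphi(z)-\varphi(z/2)\ge\log(6/5)>1/4$. Every request therefore changes the potential by
$$\Delta\Phi\le\Lambda-G/4. \tag{B.3}$$
This derivation uses neither (B.1) nor the assumption $f\ge\sigma$. In particular, $\Delta\Phi\le\Lambda$ holds for any decomposition and any request that keeps the function nonnegative.

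*Step 4: The total decrease of the potential is small.* Let $\Phi^*(f)$ be the potential of the nested decomposition of $f$. Since uncrossing does not increase $\Phi$, this is the minimum over all decompositions of $f$.

Let $f_r$ be the function after $r$ requests. Applying the opposite of request $r$ to the nested decomposition of $f_r$ gives a decomposition of $f_{r-1}$. By Step 3, $\Phi^*(f_{r-1})\le\Phi^*(f_r)+\Lambda$. The final potential is thus at least
$$\Phi^*(f_R)\ge\Phi^*(f_0)-R\Lambda,$$
whereas the initial potential equals $\Phi^*(f_0)$. Summing (B.3) over all requests gives $\sum G\le8R\Lambda$.

Finally, each point lies in at most $B$ removed intervals, so their measures sum to at most $2RB$. By (B.2), and since additions have size 1, the sizes sum to at most $3R+16R\Lambda+8R$. □

## Appendix C. Proof of Theorem 5.1

We check that the covering rule can be carried out on the schedule itself.

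Two layovers $[a,b)$ and $[a',b')$ with $a<a'\le b<b'$ belong to different vehicles, because the layovers of one vehicle are separated by trips of positive duration. Swapping the tails of these vehicles is feasible and gives the layovers $[a,b')$ and $[a',b)$. Thus every uncrossing is a swap that creates at most two connections. In particular, we may choose $S_0$ with nested layovers.

Suppose that a delay or an extra trip adds load on $I=[x,y)$. If $\nu$ increases, we first add an empty route, which is an addition request for $[-1,H+1)$. We then serve the removal of $I$. By (1), the stock is at least $\sigma$ afterwards. After $c-1$ swaps, some vehicle has a layover $U=[a,b)\supseteq I$. There are three cases.

1. The disruption is an extra trip. We insert it into $U$, which creates two connections and leaves the layovers $[a,x)$ and $[y,b)$.
2. Trip $t$ is delayed from $x$ to $y$, and $U$ is the layover following $t$. Then $U$ shrinks to $[y,b)$ and no connection changes.
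3. Trip $t$ is delayed from $x$ to $y$, and it is followed by a different layover $[x,z)$, possibly empty. Then $U$ belongs to another vehicle. One swap gives the layovers $[a,z)$ and $[y,b)$. This is the outcome of the covering rule, followed by the uncrossing of $[a,x)$ and $[x,z)$ if both are nonempty.

A cancelled trip is deleted from its route, which creates at most one connection. This is an addition request followed by at most two uncrossings. If $\nu$ decreases, we also serve the removal of $[-1,H+1)$. It produces an empty route, which we withdraw, and the stock is again at least $\sigma$.

There are at most $2K$ requests in all. A request of size $c$ takes at most $c$ swaps and creates at most $2c$ connections. There are at most $K$ removals, so Lemma 5.1 applies with $B=K$. Without cancellations, every removed interval contributes to the final load, which is at most $N$. In that case the lemma applies with $B=\min\{K,N\}$. □

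## Appendix D. Proofs of Lemma 5.2 and Theorem 5.2

**Proof of Lemma 5.2.** We claim that a subpath of $P$ avoiding $o$ and timelines $1,\dots,i-1$ contains at most one stretch of timeline $i$. Otherwise, it contains a path $Q$ that leaves timeline $i$ at $(i,x)$ and next meets it at $(i,x')$. All interior nodes of $Q$ lie on timelines with index greater than $i$. The cost of $Q$ is therefore zero in coordinates $0,\dots,i$. Since $P$ is simple, $x\ne x'$.

If $x'<x$, then $Q$ and the waiting arcs from $(i,x')$ to $(i,x)$ form a negative residual cycle. This contradicts the optimality of the current flow.

If $x'>x$, then replacing $Q$ by the waiting arcs from $(i,x)$ to $(i,x')$ gives a walk cheaper than $P$. As there is no negative cycle, this contradicts the choice of $P$. The claim follows.

Deleting $o$ splits $P$ into at most two pieces. By the claim, deleting timelines $1,2,\dots$ in turn at most doubles the number of pieces each time. Just before timeline $i$ is deleted, there are at most $2^i$ pieces, each containing at most one of its stretches. □

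**Proof of Theorem 5.2.** Let $\sigma'=\lfloor\sigma/m\rfloor$, so that $m(\sigma'+1)\ge\sigma+1$. We maintain an optimal flow as in Section 5.3. For $x\in[-1,H+1)$, let $f_i(x)$ be $\sigma'$ plus the flow on the waiting arc leaving $(i,\lfloor x\rfloor)$. We maintain a decomposition of each $f_i$ by the covering rule, starting from the nested one.

*Counting requests.* A stretch with at least one arc runs entirely forward or entirely backward in time, because $P$ is simple. It is accordingly an addition or a removal request for $f_i$. The requests that one disruption generates on one timeline are disjoint. Hence $f_i\ge\sigma'$ after each request, and no point lies in more than $K$ removed intervals. By Lemmas 5.1 and 5.2, the sizes of all requests sum to at most
$$Z=2^{m+1}K\left(11+16\log\Big(1+\frac{mK}{\sigma+1}\Big)\right).$$

*Constructing the schedule.* On the nodes of the time-space network, form a multigraph with the following arcs:

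- one arc for each trip;
- one arc for each unit of flow on a deadhead or depot arc;
- $\sigma'$ further copies of each depot arc;
- one arc $(i,a)\to(i,b)$ for each member $[a,b)$ of the decomposition of $f_i$.

The number of members starting at $x$, minus the number ending at $x$, is the jump of $f_i$ at $x$. Thus every node has equal indegree and outdegree. At each node other than $o$, we pair the incoming arcs with the outgoing arcs.

All arcs not incident to $o$ move forward in time. Following the pairs therefore partitions the arcs into $\nu(T_k)+m\sigma'$ itineraries from $o$ to $o$. By the triangle inequality, their trips form a schedule $S_k$ with at most $\nu(T_k)+\sigma$ routes.

*Counting changes.* After a disruption, we keep every pair whose two arcs survive, and pair the remaining arcs arbitrarily. The incoming arc of a new pair either has just been inserted or has lost its outgoing partner. The number of new pairs is therefore at most the number of arcs inserted or deleted.

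Each connection corresponds to a nonempty sequence of consecutive pairs, and different connections use different pairs. A connection whose pairs are all old was already present. So the number of changes is also at most the number of arcs inserted or deleted.

A request of size $c$ inserts or deletes at most $2c+1\le3c$ arcs. By Lemma 5.2, each path $P$ has fewer than $2^{m+1}$ deadhead and depot arcs. Each disruption inserts or deletes at most two trip arcs. The total number of changes is thus at most
$$3Z+(2^{m+1}+2)K,$$
which is the stated upper bound. The lower bound on a fixed network follows from Corollary 5.1 with $N=K$, by placing all trips at one location. □
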